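\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\be}{\mathbf{e}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
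\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bPhi}{\bm{\Phi}}\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bphi}{\bm{\phi}}\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\tG}{\widetilde{\mathbf{G}}}
\newcommand{\PS}{P_{\mathrm{S}}}\newcommand{\PT}{P_{\mathrm{T}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Recovery Limits and a Tracy--Widom Law for the False Atoms of SOMP Under $\ell_2$-Norm Stopping in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the sparsity is unknown, simultaneous orthogonal matching pursuit (SOMP) can be stopped once the $\ell_2$-norm (largest singular value) of its residual falls below a threshold. Zhang and Kim gave a sufficient condition for this scheme and left the optimization of the threshold open. We determine the limits of the scheme for $M$ measurements, $d$ sparse vectors, sparsity $L\le M/2$ and Gaussian noise of variance $\sigma^2$, as $M,d\to\infty$.
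First, we locate the critical energy of a non-zero row at $\sigma^2\sqrt{(M-L)d}$, at least 12~dB below the known sufficient level. If the rows have equal energy, a constant factor below the critical value, the successful recovery probability (SRP) tends to zero for every measurement matrix and every threshold. If the energy is a constant factor above it, an SRP close to one is attained under incoherence and size conditions. Under these conditions we also find the exact limiting SRP of equal-energy signals in the critical window.
Second, we show that the number of false atoms has a universal law. Suppose that $d/(M-L)$ has a positive finite limit, the threshold is at the edge of the noise spectrum, and the first $L$ selections are correct with probability tending to one. Then the number of false atoms, divided by an explicit multiple of $M^{1/3}$, converges to the positive part of a shifted Tracy--Widom variable. This holds for every full-rank measurement matrix with $\exp(o(M^{1/6}))$ columns.
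\end{abstract}

\section{Introduction}
Many tasks in channel estimation, array processing and imaging ask for the common support of several sparse vectors. In the multiple measurement vectors model, the data are
\begin{align}
\bY=\bPhi\bC+\bN\in\R^{M\times d}. \label{model}
\end{align}
The measurement matrix $\bPhi\in\R^{M\times N}$ has unit-norm columns $\bphi_j$, called atoms, and mutual coherence $\mu=\max_{i\ne j}|\bphi_i^T\bphi_j|$. The non-zero rows of $\bC\in\R^{N\times d}$ are indexed by a set $\Omega$ of size $L$, and the smallest of their $\ell_2$-norms is $C_{\min}$. Both matrices are deterministic, while $\bN$ has independent $\mathcal N(0,\sigma^2)$ entries. Throughout, $\bPhi$ has rank $M$, the atoms indexed by $\Omega$ are linearly independent, and $1\le L\le M/2$.

Simultaneous orthogonal matching pursuit (SOMP) \cite{TGS} estimates $\Omega$ one atom at a time. Its selection step has been studied extensively. For $d=1$, guarantees under the mutual incoherence property (MIP) were given in \cite{CaiWang}, and their tightness was examined in \cite{Amiraz}. For $d>1$, the probability of a wrong selection under Gaussian noise was bounded in \cite{Determe}.

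If $L$ is unknown, the algorithm also needs a stopping rule. The guarantees for stopping by the Frobenius norm of the residual, which are summarized in \cite{GRRT}, need $C_{\min}^2$ to be at least of order $\sigma^2Md$. Zhang and Kim \cite{ZK} instead stop when the $\ell_2$-norm of the residual falls below a threshold $\tau$. They call this scheme SOMP-thresholding (SOMPT), and they call the scheme with known $L$ SOMP-sparsity (SOMPS). Let $\Delta=1-(2L-1)\mu$. For $\Delta>0$, they bound the successful recovery probability (SRP) of both schemes by the same Tracy--Widom expression. To first order, their sufficient condition is
\begin{align}
C_{\min}^2>4\sigma^2(\sqrt M+\sqrt d)^2/\Delta^2. \label{old}
\end{align}
In their experiments SOMPT performs worse than SOMPS, and they propose the optimization of $\tau$ as future work \cite[Sec.~VI-A]{ZK}. We know of no improvement of \eqref{old} for SOMPT and no converse to it.

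This leaves three questions: (i) how far can \eqref{old} be lowered by the best threshold? (ii) would another norm of the residual do better? and (iii) how many false atoms does SOMPT select when it fails to stop in time? Our contributions answer them as follows.
\begin{itemize}
\item As $M,d\to\infty$, the right-hand side of \eqref{old} can be lowered to $(1+\epsilon)\sigma^2\sqrt{(M-L)d}$ for any $\epsilon>0$, under the incoherence and size conditions \eqref{A} below. If all rows have energy $(1-\epsilon)\sigma^2\sqrt{(M-L)d}$, the SRP tends to zero for every $\bPhi$ and $\tau$. In the critical window, for equal-energy rows and under \eqref{A}, the SRP converges to a difference of two Tracy--Widom-type distribution functions. This identifies the asymptotically optimal threshold (Theorem~\ref{thm:srp} and Corollary~\ref{cor:sharp}).

\item For all finite $M,d$ and $\Delta>0$, essentially the same energy is necessary for every reliable stopping rule that does not know $L$ and uses only the singular values of the current and past residuals (Theorem~\ref{thm:rules}).

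\item Let $d/(M-L)\to\gamma\in(0,\infty)$ and $\log N=o(M^{1/6})$. Suppose that the SRP of SOMPS tends to one and that $\tau$ lies $s$ Tracy--Widom units from the edge of the noise spectrum. Then the number $K$ of false atoms satisfies
\begin{align*}
\frac{K}{\big((1+\gamma^{-1/2})(M-L)\big)^{1/3}}\ \Longrightarrow\ \max\{\xi-s,0\},
\end{align*}
where $\xi$ has the Tracy--Widom law $F_1$ (Theorem~\ref{thm:false}). No coherence assumption is made, and the limit does not depend on $\bPhi$.
\end{itemize}

The first result reduces SOMPT to the phase transition of a spiked Wishart matrix. That transition is due to Baik, Ben Arous and P\'ech\'e \cite{BBP}, and we use its real critical form due to Bloemendal and Vir\'ag \cite{BV}. Its role in estimating the number of sources is well known \cite{KN}. The second result uses the second moment method for weak spikes \cite{MRZ}; see also \cite{OMH}.

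The third result needs a new argument. It concerns the largest singular value of a Gaussian matrix after about $M^{1/3}$ directions are removed. When the directions are fixed in advance, a nearly deterministic decrease is an instance of slow decorrelation, known for growth models \cite{CFP} and Wigner minors \cite{minor}. SOMP chooses the directions from the matrix itself, and a direct union bound over its choices loses a factor $\log N$. We use the fact that each selection event is convex in the residual. Conditioning on such events is familiar from post-selection inference \cite{TTLT}. Here it allows us to apply an inequality of Harg\'e \cite{Harge}, which we then differentiate at a point of equality.

\subsection{Paper Organization and Notation}
Section~\ref{sec:back} describes the algorithms and the scaling, and Section~\ref{sec:pre} collects the tools. Section~\ref{sec:srp} treats exact recovery, Section~\ref{sec:false} treats false atoms, and Section~\ref{sec:con} concludes.

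\emph{Notation:} For a matrix, $\|\cdot\|_2$ is the largest singular value and $\|\cdot\|_F$ is the Frobenius norm. The matrix $[\bA;\bB]$ is $\bA$ stacked on $\bB$. The atoms indexed by $\cS$ form $\bPhi_\cS$, the projector onto their span is $\bP_\cS$, and $\bP_\cS^\perp=\bI-\bP_\cS$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. We write $\Rightarrow$ for convergence in distribution, $o_P(1)$ for convergence to zero in probability, and w.h.p.\ for ``with probability tending to one.'' In asymptotic statements all parameters may depend on $M$. By scaling, we take $\sigma=1$ in all proofs.

\section{Background}\label{sec:back}
\subsection{SOMP Algorithms}
Start from $\widehat\Omega^{(0)}=\emptyset$ and $\bR^{(0)}=\bY$. Iteration $l$ adds to $\widehat\Omega^{(l-1)}$ the index $j$ with the largest score $\|\bphi_j^T\bR^{(l-1)}\|_2$, with ties going to the smallest index. It then sets $\bR^{(l)}=\bP^\perp_{\widehat\Omega^{(l)}}\bY$. The norms $\|\bR^{(l)}\|_2$ are non-increasing. The first $M$ selected atoms are almost surely linearly independent, since an atom in the current span has score zero and any other atom almost surely has a positive score.

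SOMPS returns $\widehat\Omega^{(L)}$. SOMPT returns $\widehat\Omega=\widehat\Omega^{(l)}$ for the first $l\ge0$ with $\|\bR^{(l)}\|_2<\tau$, where $\tau>0$ is deterministic. We write $\PS$ and $\PT(\tau)$ for the probabilities that these outputs equal $\Omega$. The number of false atoms of SOMPT is $K=|\widehat\Omega\setminus\Omega|$.

\subsection{Motivations}
The analysis in \cite{ZK} asks the last signal row to dominate the whole noise matrix. To stop correctly, however, it is enough that this row lifts the largest singular value of the residual above that of the noise. The scales of this effect are
\begin{align}
n=M-L,\quad m=\big(n^{-1/2}+d^{-1/2}\big)^{-2/3},\quad a=(\sqrt n+\sqrt d)^2,\quad b=\frac{\sqrt{nd}}{m^2}=\sqrt{\frac am}. \label{scales}
\end{align}
We measure the threshold, the signal energy and the number of false atoms through
\begin{align*}
\tau_s=\sigma\sqrt{a+sb},\qquad \theta=\frac{C_{\min}^2}{\sigma^2\sqrt{nd}},\qquad \kappa=\sqrt{\frac nm}=n^{1/3}\big(1+\sqrt{n/d}\big)^{1/3}.
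\end{align*}
Let $m_p,a_p,b_p$ denote \eqref{scales} with $p$ in place of $n$. Since $b=\kappa(1+\sqrt{d/n})$, we have
\begin{align}
0\le a_{n+j}-a\le j\big(1+\sqrt{d/n}\big)=jb/\kappa\qquad(j\ge0). \label{shift}
\end{align}
The threshold $\bar\tau_s=\sigma\sqrt{a_M+sb_M}$ does not depend on $L$. It is the one used in \cite[Cor.~4]{ZK}, up to shifts of $M$ and $d$ by $1/2$, which change $s$ by $o(1)$.

Our achievability results assume that
\begin{align}
\liminf\Delta>0,\qquad L+\log N=O(\sqrt M),\qquad L\mu^2\big(m+\sqrt{d/M}\big)\to0. \label{A}
\end{align}
If $N\ge2M$, the first condition and the Welch bound already give $L=O(\sqrt M)$. Given the first condition, the third holds whenever $d=O(M)$ and $\mu=o(M^{-1/3})$. This includes coherence of the Welch order $M^{-1/2}$.

\section{Preliminaries}\label{sec:pre}
We first state the known facts that the proofs rely on.

\begin{Lemma}[Consequences of the MIP]\label{lem:mip}
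Let $\Delta>0$ and $\cS\subsetneq\Omega$. Let $Q_1$ and $Q_2$ be the maxima of $\|\bphi_j^T\bP_\cS^\perp\bPhi\bC\|_2$ over $j\in\Omega$ and $j\notin\Omega$, respectively. Then $Q_1\ge C_{\min}/2$, $Q_2\le(1-\Delta)Q_1$, and $\|\bP_\cS\bphi_j\|_2^2\le2L\mu^2$ for $j\notin\cS$.
\end{Lemma}
\begin{proof}
By \cite[Lemmas 1, 3 and 5]{ZK}, $Q_1\ge(1-(L-1)\mu)C_{\min}$ and $Q_2\le\frac{L\mu}{1-(L-1)\mu}Q_1$. Since $(L-1)\mu<1/2$, the first two claims follow. For the third, $\|\bPhi_\cS^T\bphi_j\|_2^2\le L\mu^2$, and Gershgorin's theorem gives $\bPhi_\cS^T\bPhi_\cS\succeq\bI/2$.
\end{proof}

\begin{Lemma}[Gaussian concentration \cite{Ledoux,DS}]\label{lem:conc}
A $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le1$ and $\Pr(|f-\E f|>t)\le2e^{-t^2/2}$. In particular, for fixed $\bx\in\R^d$, standard Gaussian $\bg$ and $0\le\rho\le1$,
\begin{align}
\Pr\Big(\Big|\|\bx+\rho\bg\|_2-\sqrt{\|\bx\|_2^2+\rho^2d}\Big|>t+1\Big)\le2e^{-t^2/2}. \label{norm}
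\end{align}
For $p\le q$, all $p$ singular values of a $p\times q$ standard Gaussian matrix are within $\sqrt p+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$.
\end{Lemma}

\begin{Lemma}[Spiked Wishart limit {\cite[Thms.~1.1 and 1.7]{BV}}]\label{lem:bv}
Let $\bX\in\R^{p\times d}$ have independent centered Gaussian entries, with variance $\ell$ in the first row and variance $1$ elsewhere. Suppose that $p,d\to\infty$, in any ratio, and that $m_p(1-\sqrt{d/p}\,(\ell-1))\to w\in(-\infty,\infty]$. Then $(\|\bX\|_2^2-a_p)/b_p$ has a limiting distribution function $F_{1,w}$, and $F_{1,\infty}=F_1$ is the Tracy--Widom law. The function $F_{1,w}(s)$ is continuous in $(s,w)$. It tends to $F_1(s)$ as $w\to\infty$, and to $F_{1,-\infty}(s):=0$ as $w\to-\infty$.
\end{Lemma}

\begin{Lemma}[Proportional regime {\cite[Cor.~3]{LR}}, \cite{MP}]\label{lem:prop}
Let $\bG\in\R^{n\times d}$ be standard Gaussian, let $d/n\to\gamma\in(0,\infty)$, and put $\beta=1+\sqrt\gamma$. Then $\operatorname{Var}(\|\bG\|_2^2)=O(n^{2/3})$. For each $\zeta>\beta^2$, in probability,
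\begin{align*}
\tr(n\zeta\bI-\bG\bG^T)^{-1}\to g(\zeta)=\frac{\zeta+1-\gamma-\sqrt{(\zeta+1-\gamma)^2-4\zeta}}{2\zeta}.
\end{align*}
Moreover, $g(\zeta)\to1/\beta$ as $\zeta\downarrow\beta^2$.
\end{Lemma}

\begin{Lemma}[Harg\'e's inequality {\cite[Thm.~1.1]{Harge}}]\label{lem:harge}
Let $\bH$ be standard Gaussian, let $\cK$ be a convex set of positive measure, and let $\bar\bH=\E[\bH\mid\bH\in\cK]$. Then $\E[f(\bH)\mid\bH\in\cK]\le\E f(\bH+\bar\bH)$ for every convex Lipschitz function $f$.
\end{Lemma}

The next lemma says that a small shift with random orientation is hard to detect. The rank-one case is the standard second moment computation (cf.\ \cite{MRZ}). For general rank we use a known comparison of orthogonal and Gaussian matrices (cf.\ \cite{TroppComp}).

\begin{Lemma}[Second moment bound]\label{lem:chi}
Let $\bB\in\R^{p\times q}$ and $h=\|\bB\|_F^2$. Let $\bH\in\R^{p\times q}$ be standard Gaussian and let $\bU,\bV$ be Haar orthogonal matrices, all independent. Let $\Lambda$ be the density of $\bH+\bU\bB\bV$ with respect to the law of $\bH$. If $9h^2<pq$, then
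\begin{align*}
\E\Lambda(\bH)^2\le\big(1-9h^2/(pq)\big)^{-1/2}.
\end{align*}
If $\bB$ has rank one, $9$ can be replaced by $1$ in both places.
\end{Lemma}
\begin{proof}
Let $s_i$ be the singular values of $\bB$. Gaussian integration and Haar invariance give
\begin{align*}
\E\Lambda(\bH)^2=\E\exp\langle\bB,\bU\bB\bV\rangle=\E\exp\Big(\sum_{i,j}s_is_jU_{ij}V_{ji}\Big).
\end{align*}
Independent standard normal variables satisfy $\E e^{tXX'}=(1-t^2)^{-1/2}$ for $|t|<1$. The variables $\sqrt p\,U_{11}$ and $\sqrt q\,V_{11}$ are symmetric, and their even moments are at most those of $X$. This proves the rank-one case.

In general, write a $p\times p$ standard Gaussian matrix in polar form $\bX=\bU|\bX|$. The factors are independent and $\E|\bX|=\alpha_p\bI$ for a scalar $\alpha_p$, so $\bU=\E[\bX\mid\bU]/\alpha_p$. Since $\E\tr|\bX|^2=p^2$ and $\E\tr|\bX|^4=p^2(2p+1)$, H\"older's inequality gives $\alpha_p^2\ge p/3$. Treat $\bV$ in the same way. Jensen's inequality then gives
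$\E\Lambda(\bH)^2\le\prod_{i,j}(1-9s_i^2s_j^2/(pq))^{-1/2}$, and the claim follows from $\sum_{i,j}s_i^2s_j^2=h^2$.
\end{proof}

\section{Limits of Exact Recovery Under Gaussian Noise}\label{sec:srp}
We first show that atom selection is not the bottleneck when $\theta$ is of order one. We then analyze the stopping rule.

\subsection{SRP of SOMPS}
\begin{Proposition}\label{prop:somps}
Let $\Delta>0$ and $t>0$. If
\begin{align}
\Delta C_{\min}^2>8L\mu^2d\sigma^2+8(t+1)\sigma\big(C_{\min}+2\sigma\sqrt d\big), \label{sel}
\end{align}
then $\PS\ge1-2^{L+1}Ne^{-t^2/2}$. In particular, $\PS\to1$ if $M,d\to\infty$, \eqref{A} holds and $\liminf\theta>0$.
\end{Proposition}
\begin{proof}
For each $\cS\subsetneq\Omega$ and each $j$, apply \eqref{norm} to $\bphi_j^T\bP_\cS^\perp\bY$, with $\rho=\|\bP_\cS^\perp\bphi_j\|_2$. With the stated probability, all these deviations are at most $t+1$.

Suppose that $\cS$ has been selected. By Lemma~\ref{lem:mip}, some true atom has score at least $\sqrt{Q_1^2+d-2L\mu^2d}-(t+1)$. Every false atom has score at most $\sqrt{Q_2^2+d}+t+1$. Since $Q_1^2-Q_2^2\ge\Delta Q_1^2>2L\mu^2d$, the two square roots differ by at least
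\begin{align*}
\frac{\Delta Q_1^2-2L\mu^2d}{2(Q_1+\sqrt d)}.
\end{align*}
This expression increases with $Q_1$, and by \eqref{sel} it exceeds $2(t+1)$ at $Q_1=C_{\min}/2$. Hence the next selection is correct.

For the last claim, take $t=cM^{1/4}$ with a large constant $c$. The right-hand side of \eqref{sel}, divided by $C_{\min}^2$, is then $O(L\mu^2\sqrt{d/M}+d^{-1/4}+M^{-1/4})=o(1)$.
\end{proof}

\subsection{SRP of SOMPT}
Let the columns of $\bW\in\R^{M\times n}$ be an orthonormal basis of the range of $\bP_\Omega^\perp$. With $\sigma=1$, the matrix
\begin{align}
\bG=\bW^T\bY=\bW^T\bN\in\R^{n\times d} \label{G}
\end{align}
is standard Gaussian and independent of $\bP_\Omega\bY$. For $i\in\Omega$, put
\begin{align*}
\rho_i=\|\bP^\perp_{\Omega\setminus\{i\}}\bphi_i\|_2,\qquad \by_i=\bY^T\bP^\perp_{\Omega\setminus\{i\}}\bphi_i/\rho_i.
\end{align*}
Then $\by_i$ is Gaussian with identity covariance, and its mean has squared norm $\nu_i=\rho_i^2\|[\bC]_{i,:}\|_2^2$. Call SOMP with the maximization confined to $\Omega$ the \emph{restricted run}, and let $I$ be its $L$th selection. Finally, let
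\begin{align*}
J_r(\tau)=\Pr\big(\|[\sqrt r\,\be_1^T;\bG]\|_2<\tau\big),
\end{align*}
where $\be_1$ is the first coordinate vector. This function is non-increasing in $r$.

\begin{Lemma}[Reduction to one row]\label{lem:red}
For every $\tau>0$,
\begin{align*}
\PT(\tau)\le J_0(\tau)-\E J_{\|\by_I\|_2^2}(\tau)\le\PT(\tau)+1-\PS.
\end{align*}
\end{Lemma}
\begin{proof}
The scores of the restricted run depend only on $\bP_\Omega\bY$, so $\by_I$ is independent of $\bG$. The residual norms of this run after $L-1$ and $L$ iterations are $\|[\by_I^T;\bG]\|_2$ and $\|\bG\|_2$. If SOMPS succeeds, the actual and restricted runs agree for $L$ iterations. Hence SOMPT succeeds exactly when SOMPS succeeds and
\begin{align*}
\|\bG\|_2<\tau\le\|[\by_I^T;\bG]\|_2.
\end{align*}
By the rotational invariance of $\bG$, this event has probability $J_0(\tau)-\E J_{\|\by_I\|_2^2}(\tau)$.
\end{proof}

We say that $\bC$ has \emph{equal rows} if all its non-zero rows have norm $C_{\min}$.

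\begin{Theorem}\label{thm:srp}
Let $M,d\to\infty$ and $m(1-\theta)\to w\in[-\infty,\infty]$. Define
\begin{align*}
\Psi(w)=\sup_{s\in\R}\,[F_1(s)-F_{1,w}(s)],
\end{align*}
so that $\Psi(\infty)=0$ and $\Psi(-\infty)=1$.
\begin{enumerate}
\item For any measurement matrices and any signals with equal rows, $\limsup\sup_\tau\PT(\tau)\le\Psi(w)$.
\item If \eqref{A} holds and $\tau=\tau_{s+o(1)}$ with $s\in\R$, then for any signals
\begin{align}
\liminf\PT(\tau)\ge F_1(s)-F_{1,w}(s). \label{srp}
\end{align}
For equal rows, $\PT(\tau)$ converges to the right-hand side of \eqref{srp}, and $\sup_\tau\PT(\tau)\to\Psi(w)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
For $v\in\R$, put $r(v)=d+\sqrt{nd}\,(1-v/m)$. We first show that
\begin{align}
J_0(\tau_s)\to F_1(s),\qquad J_{r(v)}(\tau_s)\to F_{1,v}(s),\qquad\text{uniformly in }s. \label{Jlim}
\end{align}
The first limit is Lemma~\ref{lem:bv} with $\ell=1$. Next apply that lemma with $p=n+1$ and $\ell=r(v)/d$. By \eqref{shift}, it gives $\E J_{\ell\chi_d^2}(\tau_s)\to F_{1,v}(s)$. The variable $\ell\chi_d^2$ has mean $r(v)$ and standard deviation $O(\sqrt a)=O(\sqrt{nd}\,m^{-3/2})$, so it equals $r(v+o_P(1))$. Use this at $v-\epsilon$ and $v+\epsilon$. By monotonicity in $r$, all limit points of $J_{r(v)}(\tau_s)$ lie between $F_{1,v-\epsilon}(s)$ and $F_{1,v+\epsilon}(s)$. Letting $\epsilon\downarrow0$ gives pointwise convergence. It is uniform because the limits are continuous distribution functions.

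We next locate $\|\by_I\|_2$. By \eqref{norm} and a union bound, w.h.p.,
\begin{align}
\max_{i\in\Omega}\big|\|\by_i\|_2-\sqrt{d+\nu_i}\big|\le1+2\sqrt{\log M}. \label{yconc}
\end{align}
Since $m\le\min\{n,d\}^{1/3}$, we have $\sqrt{nd}/m\ge\max\{n^{1/6}\sqrt d,(nd)^{1/3}\}$. Also $\sqrt{r(v)}=O(\sqrt d+(nd)^{1/4})$. Thus, for fixed $v'<v$ and some $c>0$,
\begin{align}
\sqrt{r(v')}-\sqrt{r(v)}\ge cn^{1/12}, \label{gap}
\end{align}
which is larger than the error in \eqref{yconc}.

\emph{Upper bounds.} Let the rows be equal, let $w>-\infty$, and fix $v'<v<w$. Eventually $d+\nu_i\le d+C_{\min}^2\le r(v)$ for all $i$. By \eqref{yconc} and \eqref{gap}, $\|\by_I\|_2^2\le r(v')$ w.h.p. Lemma~\ref{lem:red} and \eqref{Jlim} now give
\begin{align*}
\PT(\tau_s)\le F_1(s)-F_{1,v'}(s)+o(1)
\end{align*}
uniformly in $s$. Every threshold has the form $\tau_s$, and $F_{1,v'}\to F_{1,w}$ uniformly as $v'\uparrow w$. This proves part 1 and the upper bounds in part 2. For $w=-\infty$, they follow from $\PT\le J_0$.

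\emph{Lower bound.} For $w=\infty$ there is nothing to prove. Otherwise $\liminf\theta\ge1$, so $\PS\to1$ by Proposition~\ref{prop:somps}. Fix $w<v'<v$. Lemma~\ref{lem:mip} and \eqref{A} give $\rho_i^2\ge1-2L\mu^2=1-o(1/m)$. Hence eventually $d+\nu_i\ge r(v')$ for all $i$, and so $\|\by_I\|_2^2\ge r(v)$ w.h.p. Lemma~\ref{lem:red} and \eqref{Jlim} give $\liminf\PT(\tau)\ge F_1(s)-F_{1,v}(s)$. Let $v\downarrow w$.
\end{proof}

\begin{Remark}
For finite $w$, equal rows and \eqref{A}, an asymptotically optimal threshold is $\tau_{s^*}$, where $s^*$ maximizes $F_1-F_{1,w}$. It depends on $C_{\min}$ and $L$. If $L=o(M^{1/3})$, then \eqref{shift} shows that $\bar\tau_{s^*}$ does equally well.
\end{Remark}

A constant factor above the critical energy, neither $C_{\min}$ nor $L$ has to be known.

\begin{Corollary}\label{cor:sharp}
Let $M,d\to\infty$.
\begin{enumerate}
\item If $\limsup\theta<1$ and the rows are equal, then $\sup_\tau\PT(\tau)\to0$ for any measurement matrices.
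\item If $\liminf\theta>1$ and \eqref{A} holds, then $\liminf\PT(\bar\tau_s)\ge F_1(s)$ for every $s\in\R$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Part 1 is the case $w=\infty$ of Theorem~\ref{thm:srp}. For part 2, fix $1<\theta_0<\liminf\theta$ and put $r=d+\theta_0\sqrt{nd}$. As in the preceding proof, $\PS\to1$ and $\|\by_I\|_2^2\ge r$ w.h.p. Also $J_0(\bar\tau_s)\ge\Pr(\|\bN\|_2<\bar\tau_s)\to F_1(s)$. By Lemma~\ref{lem:red}, it remains to show that $J_r(\bar\tau_s)\to0$.

Householder reduction \cite[eq.~(1.2)]{BV} turns $[\sqrt r\,\be_1^T;\bG]$ into a lower bidiagonal matrix $\bB$. Its diagonal is $\sqrt r,\chi_{d-1},\chi_{d-2},\ldots$, and its subdiagonal is $\chi_n,\chi_{n-1},\ldots$. Therefore each fixed leading block of $(\bB^T\bB-(n+d)\bI)/\sqrt{nd}$ converges in probability. The limit is the corresponding block of the infinite tridiagonal matrix with diagonal $(\theta_0,0,0,\ldots)$ and off-diagonal entries $1$.

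That matrix has the square-summable eigenvector $(\theta_0^{-j})_{j\ge1}$, with eigenvalue $\theta_0+1/\theta_0>2$. Truncating this vector shows that $\|\bB\|_2^2\ge a+c\sqrt{nd}$ w.h.p., for some $c>0$. On the other hand, \eqref{shift} and $L=O(\sqrt M)$ give $\bar\tau_s^2=a+o(\sqrt{nd})$.
\end{proof}

\begin{Remark}
The level in \eqref{old} exceeds the critical energy by a factor of at least $4(\sqrt M+\sqrt d)^2/(\Delta^2\sqrt{Md})\ge16$. This factor is unbounded when $d/M$ tends to $0$ or $\infty$. The two schemes also separate completely. Under \eqref{A}, with equal rows and fixed $\theta\in(0,1)$, the SRP of SOMPS tends to one and that of optimally tuned SOMPT tends to zero.
\end{Remark}

\subsection{Other Stopping Rules}
Call a stopping rule \emph{spectral} if its decision after $l$ iterations uses the data only through the indices selected so far and the Gram matrices $(\bR^{(j)})^T\bR^{(j)}$ for $j\le l$. This covers every unitarily invariant norm of the residual, with thresholds that may vary with $l$.

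\begin{Theorem}\label{thm:rules}
Let $\Delta>0$, $i\in\Omega$, $\Omega'=\Omega\setminus\{i\}$, $c>0$ and $0<\delta<1$. Suppose that SOMP with a spectral stopping rule has SRP at least $1-\delta$ for every signal whose support is $\Omega$ or $\Omega'$ and whose non-zero rows have norm at least $c$. Then
\begin{align*}
c^4\ge\sigma^4(M-L+1)d\,\Big(1-\frac{\delta^2}{(1-\delta)^4}\Big).
\end{align*}
\end{Theorem}
\begin{proof}
We may assume $c^4<(n+1)d$. Compare the models
\begin{align*}
\mathsf H_0:\ \bY=\bPhi_{\Omega'}\bB+\bN,\qquad
\mathsf H_1:\ \bY=\bPhi_{\Omega'}\bB+c\,\bP_{\Omega'}^\perp\bphi_i\bv^T+\bN,
\end{align*}
where $\bv$ is a uniform unit vector. Let the row norms of $\bB$ tend to infinity, with everything else fixed. The two signals then have supports $\Omega'$ and $\Omega$ and row norms at least $c$.

Treat the second term of $\mathsf H_1$ as part of the noise. By \cite[Thm.~1]{ZK}, the first $L-1$ selections form $\Omega'$ once the row norms of $\bB$ exceed $2/\Delta$ times the $\ell_2$-norm of the noise. This has probability $1-o(1)$ in both models.

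Apply the rule to the run restricted to $\Omega'$, and let $\mathcal E$ be the event that it does not stop at any $l\le L-1$. Then $\Pr_0(\mathcal E)\le\delta+o(1)$ and $\Pr_1(\mathcal E)\ge1-\delta-o(1)$. The event $\mathcal E$ depends on the data only through the independent matrices $\bP_{\Omega'}\bY$ and $\bY^T\bP_{\Omega'}^\perp\bY$. The first has the same law in both models. The second is distributed as the Gram matrix of $\bH$ under $\mathsf H_0$, and of $\bH+c\rho_i\bu\bv^T$ under $\mathsf H_1$. Here $\bH$ is $(n+1)\times d$ standard Gaussian and $\bu$ is an independent uniform unit vector. The Cauchy--Schwarz inequality, Lemma~\ref{lem:chi} and $\rho_i\le1$ give
\begin{align*}
(1-\delta)^2\le\delta\Big(1-\frac{c^4}{(n+1)d}\Big)^{-1/2},
\end{align*}
which is the claim.
\end{proof}

\begin{Remark}
As $\delta\to0$, this bound matches Corollary~\ref{cor:sharp}. Under \eqref{A}, the $\ell_2$-norm rule is therefore asymptotically optimal among reliable spectral rules. The theorem does not cover rules that inspect the correlations of unselected atoms, or rules that run extra iterations and then backtrack, as in \cite{GRRT}.
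\end{Remark}

\section{Number of False Atoms Under Gaussian Noise}\label{sec:false}
If SOMPT selects $\Omega$ and does not stop, it continues on the noise matrix \eqref{G}. We first find the rate at which SOMP reduces the $\ell_2$-norm of pure noise.

\subsection{SOMP on Pure Noise}\label{sec:pure}
In this subsection, $\bG\in\R^{n\times d}$ is standard Gaussian, $d/n\to\gamma\in(0,\infty)$ and $\beta=1+\sqrt\gamma$. The atoms $\bpsi_1,\ldots,\bpsi_N$ are arbitrary deterministic vectors spanning $\R^n$, not necessarily of unit norm, and $\log N=o(n^{1/6})$. Fix $x>0$ and run SOMP on $\bG$ for $k=\lfloor x\kappa\rfloor$ iterations. Note that $k$ is of order $n^{1/3}$.

Let $\bP$ be the projector onto the span of the selected atoms, and let $\bP_0$ be a deterministic projector of rank $k$. For $t\ge0$, define
\begin{align*}
\bG_t=t\bP\bG+(\bI-\bP)\bG,\qquad \tG_t=t\bP_0\bG+(\bI-\bP_0)\bG.
\end{align*}
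Thus $\bG_0$ is the residual, and $\bG_1=\tG_1=\bG$. Put $\omega=2\sqrt a/b=2\sqrt n/\kappa$, which is of order $n^{1/6}$. Let $T(\bA)=\omega(\|\bA\|_2-\sqrt a)$, and set
\begin{align*}
\xi_n=T(\bG),\qquad D_n=T(\bG)-T(\bG_0),\qquad X_n=\frac{\omega}{2\beta}\|\bG\|_2\,\|\bP\bu\|_2^2,
\end{align*}
where $\bu$ is the leading left singular vector of $\bG$. Our aim is to prove $D_n\to x$.

Let $\xi$ have law $F_1$. Lemma~\ref{lem:bv} and $\omega(\sqrt n-\sqrt{n-k})\to x$ give
\begin{align}
\xi_n\Rightarrow\xi,\qquad T(\tG_0)+x\Rightarrow\xi. \label{tw}
\end{align}
Both sequences are bounded in $L^2$. Indeed, $(\|\bG\|_2^2-a)/b$ is tight and has bounded variance by Lemma~\ref{lem:prop}, and $|\xi_n|$ is at most twice its absolute value. The same argument applies to $\tG_0$.

We use the test function $\varphi(y)=\log(1+e^y)$. It is positive and strictly convex, $0<\varphi'<1$, and $\varphi'$ is $1$-Lipschitz.

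\begin{Lemma}[Greedy versus fixed directions]\label{lem:comp}
For fixed $t\ge0$, $y\in\R$ and $0<\epsilon\le1$,
\begin{align*}
\E\varphi\big(y+T(\bG_t)\big)\le\E\varphi\big(y+T(\tG_{(1+\epsilon)t})\big)+o(1).
\end{align*}
\end{Lemma}
\begin{proof}
A \emph{path} is a sequence $\pi=(j_1,\ldots,j_k)$ of indices of linearly independent atoms. There are at most $N^k$ paths. Fix one. Let $\bZ\in\R^{k\times d}$ and $\bH\in\R^{(n-k)\times d}$ be the coordinates of $\bG$ in orthonormal bases of the span of these atoms and of its orthogonal complement. They are independent and standard Gaussian.

\emph{Step 1: the selection event is convex.} Let $\bP_l^\perp$ be the projector orthogonal to the first $l$ atoms of $\pi$. SOMP follows $\pi$ exactly when
\begin{align*}
\|\bpsi_j^T\bP_{l-1}^\perp\bG\|_2\le\|\bpsi_{j_l}^T\bP_{l-1}^\perp\bG\|_2\qquad\text{for all }j\text{ and all }l\le k,
\end{align*}
with strict inequality for $j<j_l$. The right-hand side depends only on $\bZ$. For fixed $\bZ$, the left-hand side is convex in $\bH$. So the event has the form $\bH\in\cK$, where $\cK=\cK(\pi,\bZ)$ is convex. Let $p=p(\pi,\bZ)$ be its Gaussian measure. Given the selected path and $\bZ$, the matrix $\bH$ is a standard Gaussian matrix conditioned on $\cK$.

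\emph{Step 2: the conditional mean is small.} Let $\bar\bH=\E[\bH\mid\bH\in\cK]$, with $\bZ$ fixed. By Jensen's inequality,
\begin{align*}
e^{\|\bar\bH\|_F^2}\le\E\big[e^{\langle\bar\bH,\bH\rangle}\mid\bH\in\cK\big]\le p^{-1}e^{\|\bar\bH\|_F^2/2},
\end{align*}
so $\|\bar\bH\|_F^2\le2\log(1/p)$. The probability that the selected path has $p<(eN)^{-k}$ is $\sum_\pi\E[p\,\mathbf 1\{p<(eN)^{-k}\}]\le e^{-k}$. Since $k\log N=o(d)$, Lemma~\ref{lem:conc} and a union bound control $\|\bZ\|_2$ for all paths at once. Hence, outside an event of probability $O(e^{-k})$, the selected path satisfies
\begin{align}
\|\bar\bH\|_F^2\le2k\log(eN),\qquad\|\bZ\|_2\le(1+\epsilon/3)\sqrt d. \label{good}
\end{align}

Let $\bPi$ be the projector onto the row space of $\bZ$, which has dimension $k$. Multiplying $\bG$ on the right by the reflection $2\bPi-\bI$ changes neither $\bZ$ nor any score. This reflection therefore preserves $\cK$, and so $\bar\bH=\bar\bH\bPi$.

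\emph{Step 3: removal of the conditioning.} Fix $(\pi,\bZ)$ satisfying \eqref{good}. Put $z=t(1+\epsilon/3)\sqrt d$ and
\begin{align*}
f(\bH)=\varphi\big(y+T([z\bPi;\bH])\big).
\end{align*}
Since $\bG_t^T\bG_t=t^2\bZ^T\bZ+\bH^T\bH\preceq z^2\bPi+\bH^T\bH$, we have $\varphi(y+T(\bG_t))\le f(\bH)$. The function $f$ is convex and $\omega$-Lipschitz. By Lemma~\ref{lem:harge}, its conditional mean is at most $\E f(\bH'+\bar\bH)$, where $\bH'$ is standard Gaussian.

The function $f$ is invariant under all orthogonal maps on the left, and under orthogonal maps of the range of $\bPi$ on the right. We may therefore replace $\bar\bH$ by a Haar rotation of this kind. Apply Lemma~\ref{lem:chi} to the $(n-k)\times k$ block that carries $\bar\bH$. Since $\operatorname{Var}f(\bH')\le\omega^2$, we get
\begin{align*}
|\E f(\bH'+\bar\bH)-\E f(\bH')|\le\omega\sqrt{\E\Lambda^2-1}
=O\Big(\frac{\omega k\log N}{\sqrt{nk}}\Big)=O\big(n^{-1/6}\log N\big)=o(1).
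\end{align*}
The number $\E f(\bH')$ does not depend on $(\pi,\bZ)$.

\emph{Step 4: return to a Gaussian matrix.} Let $\bZ'$ be an independent $k\times d$ standard Gaussian matrix, with row projector $\bPi'$. Outside an event of probability $O(e^{-k})$, its singular values are at least $(1-\epsilon/3)\sqrt d$. In that case $z^2\bPi'\preceq(1+\epsilon)^2t^2\bZ'^T\bZ'$. The norm of $[(1+\epsilon)t\bZ';\bH']$ has the same law as that of $\tG_{(1+\epsilon)t}$. Hence
\begin{align*}
\E f(\bH')\le\E\varphi\big(y+T(\tG_{(1+\epsilon)t})\big)+o(1).
\end{align*}
The exceptional events here and in Step 2 contribute $o(1)$ by the Cauchy--Schwarz inequality, because all variables involved have second moments polynomial in $n$.
\end{proof}

Since $\bG_1=\tG_1$, this comparison can be differentiated at $t=1$. The next lemma bounds the derivative on the Gaussian side.

\begin{Lemma}[Derivative for fixed directions]\label{lem:der}
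There are $t_0>1$ and $c_0$, depending only on $x$ and $\gamma$, such that for $1\le t\le t_0$,
\begin{align*}
\limsup\E\big[\varphi(T(\tG_t))-\varphi(\xi_n)\big]\le2\beta x(t-1)\E\varphi'(\xi)+c_0(t-1)^2.
\end{align*}
\end{Lemma}
\begin{proof}
Put $\eta=1-t^{-2}$. With respect to the standard Gaussian law, $\tG_t$ has density proportional to $\bX\mapsto\exp(\frac\eta2\tr(\bP_0\bX\bX^T))$. Let $\lambda_1\ge\cdots\ge\lambda_n\ge0$ be the eigenvalues of $\tG_t\tG_t^T$. Let $\bu_1,\ldots,\bu_n$ be its eigenvectors, chosen uniformly within each eigenspace, and put $p_{ij}=\bu_i^T\bP_0\bu_j$. Given the eigenvalues, the eigenvector matrix has density proportional to $\exp(\frac\eta2\sum_i\lambda_ip_{ii})$ with respect to Haar measure. Write $\E_\lambda$ for this conditional expectation.

Under a rotation in the plane of $\bu_1$ and $\bu_i$, the derivatives of $p_{11}$, $p_{ii}$ and $p_{1i}$ are $2p_{1i}$, $-2p_{1i}$ and $p_{ii}-p_{11}$. By Haar invariance, the derivative of $p_{1i}$ times the density integrates to zero. Thus
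\begin{align*}
\E_\lambda[p_{11}-p_{ii}]=\eta(\lambda_1-\lambda_i)\E_\lambda p_{1i}^2.
\end{align*}
Sum over $i$, using $\sum_ip_{ii}=k$ and $\sum_ip_{1i}^2=p_{11}$. This gives
\begin{align}
(n-\eta\lambda_1)\,\E_\lambda p_{11}\le k. \label{overlap}
\end{align}

The derivative of $T(\tG_t)$ in $t$ is $V_t=\omega\sqrt{\lambda_1}\,p_{11}/t$, and $0\le V_t\le\omega\|\bG\|_2$. Define $t_0$ by $(t_0^2-1)\beta^2=1/2$. On the event $\sqrt{\lambda_1}\le t(\sqrt a+n^{1/4})$, inequality \eqref{overlap} and $\omega k\sqrt a/n\to2\beta x$ give
\begin{align*}
\E_\lambda V_t\le\frac{2\beta x}{1-(t^2-1)\beta^2}+o(1).
\end{align*}
Off this event, $\|\bG\|_2>\sqrt a+n^{1/4}$, and by Lemma~\ref{lem:conc} the contribution to $\E V_t$ is $o(1)$. So for every measurable $f:\R\to[0,1]$, uniformly in $1\le t\le t_0$,
\begin{align}
\E\big[f(T(\tG_t))V_t\big]\le2\beta x\,\E f(T(\tG_t))+O(t-1)+o(1). \label{V}
\end{align}
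Integrating \eqref{V} with $f=1$ gives $\E|T(\tG_t)-\xi_n|\le O(t-1)+o(1)$. Hence $\E\varphi'(T(\tG_t))\le\E\varphi'(\xi)+O(t-1)+o(1)$. Integrating \eqref{V} with $f=\varphi'$ completes the proof.
\end{proof}

The derivative at $t=1$ controls $X_n$. The following lemma transfers this control to $t=0$.

\begin{Lemma}[Overlap bounds the decrease]\label{lem:test}
For every $\epsilon>0$, we have $D_n\le(1+\epsilon)X_n$ w.h.p.
\end{Lemma}
\begin{proof}
Let $\bA=\bG\bG^T$ and $\lambda=\|\bG\|_2^2=n\beta^2(1+o_P(1))$. Fix $\zeta>\beta^2$ and put $\bB=(\zeta\bI-\bA/n)^{-1}$. W.h.p., $\bB$ is positive definite and $\|\bB\|_2\le2/(\zeta-\beta^2)$.

Given such eigenvalues, the eigenvectors are Haar distributed. By concentration on the sphere \cite{Ledoux}, the quadratic form of $\bB$ at a fixed unit vector is within any fixed tolerance of $\tr\bB/n$, except with probability $2e^{-cn}$. The same holds for $\bu\bu^T$. Take a union bound over $1/4$-nets, each of size at most $9^k$, of the unit spheres in the spans of all paths. This is possible because $k\log(9N)=o(n)$. If $\bQ$ is an orthonormal basis of the range of $\bP$ and $\bq=\bQ^T\bu$, Lemma~\ref{lem:prop} then gives
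\begin{align*}
\|\bQ^T\bB\bQ-g(\zeta)\bI\|_2=o_P(1),\qquad\|\bq\|_2=o_P(1).
\end{align*}

Put $\bx=\bB\bQ(\bQ^T\bB\bQ)^{-1}\bq$. Then $\bP(\bu-\bx)=\mathbf 0$ and $\|\bx\|_2=o_P(1)$. Since $\bA\bu=\lambda\bu$ and $\lambda\bI-\bA\preceq n\bB^{-1}$,
\begin{align*}
(\bu-\bx)^T(\lambda\bI-\bA)(\bu-\bx)=\bx^T(\lambda\bI-\bA)\bx\le n\,\bq^T(\bQ^T\bB\bQ)^{-1}\bq.
\end{align*}
Using $\bu-\bx$ as a test vector for $\bG_0\bG_0^T$, we obtain
\begin{align*}
\lambda-\|\bG_0\|_2^2\le(1+o_P(1))\,n\|\bq\|_2^2/g(\zeta).
\end{align*}
In particular, $\|\bG\|_2+\|\bG_0\|_2=2\beta\sqrt n\,(1+o_P(1))$. Dividing by this sum and multiplying by $\omega$ gives $D_n\le(1+o_P(1))X_n/(\beta g(\zeta))$. Finally, $\beta g(\zeta)\to1$ as $\zeta\downarrow\beta^2$.
\end{proof}

\begin{Proposition}\label{prop:drift}
In the setting of this subsection, $D_n\to x$ in probability. Equivalently,
\begin{align*}
\|\bG\|_2^2-\|\bG_0\|_2^2=(1+\sqrt\gamma)\,k\,(1+o_P(1)).
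\end{align*}
\end{Proposition}
\begin{proof}
Testing $\bG_t$ on the leading singular vectors of $\bG$ gives $T(\bG_t)\ge\xi_n+2\beta(t-1)X_n$. Since $\varphi$ is increasing and convex,
\begin{align*}
2\beta(t-1)\,\E[\varphi'(\xi_n)X_n]\le\E\big[\varphi(T(\bG_t))-\varphi(\xi_n)\big].
\end{align*}
For $1<t<t_0$, bound the right-hand side by Lemmas~\ref{lem:comp} and \ref{lem:der}. Let $n\to\infty$, then $\epsilon\downarrow0$, and then $t\downarrow1$. This yields
\begin{align}
\limsup\E[\varphi'(\xi_n)X_n]\le x\,\E\varphi'(\xi). \label{one}
\end{align}
Next use Lemma~\ref{lem:comp} with $t=0$ and $y=x$. With \eqref{tw} and the $L^2$ bound, it yields
\begin{align}
\limsup\E\varphi(\xi_n+x-D_n)\le\E\varphi(\xi). \label{two}
\end{align}

Consider the non-negative convexity gap
\begin{align*}
\Gamma_n=\varphi(\xi_n+x-D_n)-\varphi(\xi_n)+\varphi'(\xi_n)(D_n-x),
\end{align*}
and let $\mathcal E_n=\{D_n\le(1+\epsilon)X_n\}$. Since $\varphi$, $\varphi'$ and $X_n$ are non-negative,
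\begin{align*}
\E[\Gamma_n\mathbf 1_{\mathcal E_n}]\le\E\varphi(\xi_n+x-D_n)+(1+\epsilon)\E[\varphi'(\xi_n)X_n]-\E\big[(\varphi(\xi_n)+x\varphi'(\xi_n))\mathbf 1_{\mathcal E_n}\big].
\end{align*}
By Lemma~\ref{lem:test} and the $L^2$ bound on $\xi_n$, the last expectation tends to $\E\varphi(\xi)+x\E\varphi'(\xi)$. So \eqref{one} and \eqref{two} give $\limsup\E[\Gamma_n\mathbf 1_{\mathcal E_n}]\le\epsilon x$. As $\epsilon$ is arbitrary, $\Gamma_n\to0$ in probability.

By strict convexity, $\Gamma_n$ is bounded away from zero whenever $\xi_n$ lies in a fixed compact set and $|D_n-x|$ is bounded away from zero. Since $\xi_n$ is tight, $D_n\to x$ in probability. The second form follows from $b=\kappa(1+\sqrt{d/n})$.
\end{proof}

\subsection{Limit Law for SOMPT}
We now return to the model \eqref{model}.

\begin{Theorem}\label{thm:false}
Let $M\to\infty$ with $d/(M-L)\to\gamma\in(0,\infty)$ and $\log N=o(M^{1/6})$. Suppose that $\PS\to1$ and that $\tau=\tau_{s+o(1)}$ with $s\in\R$. Then
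\begin{align*}
\Pr(K\le x\kappa)\to F_1(s+x)\qquad\text{for every }x\ge0.
\end{align*}
In particular, $K/\kappa\Rightarrow\max\{\xi-s,0\}$, where $\xi$ has the Tracy--Widom law $F_1$.
\end{Theorem}
\begin{proof}
Take $\bG$ from \eqref{G} and put $\bpsi_j=\bW^T\bphi_j$. These vectors span $\R^n$ because $\bPhi$ has rank $M$. When SOMPS succeeds, the iterations after the $L$th have the same scores and residual norms as SOMP on $\bG$ with the atoms $\bpsi_j$. On this event, $K\le k=\lfloor x\kappa\rfloor$ holds exactly when $\|\bG_0\|_2<\tau$, where $\bG_0$ is the residual after $k$ such iterations. This includes the case of stopping before iteration $L$, since the residual norms are non-increasing.

We have $\omega(\tau-\sqrt a)\to s$. For $x>0$, Proposition~\ref{prop:drift} and \eqref{tw} therefore give
\begin{align*}
\Pr(K\le x\kappa)=\Pr\big(\xi_n-D_n<s+o(1)\big)+o(1)\to F_1(s+x).
\end{align*}
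For $x=0$, the same holds with $D_n=0$.
\end{proof}

\begin{Remark}
Take $L=o(M^{1/3})$ and the threshold $\bar\tau_s$ with $s=F_1^{-1}(1-\delta)$, as in \cite{ZK}. By \eqref{shift}, this threshold is $\tau_{s+o(1)}$. Under the other hypotheses of Theorem~\ref{thm:false}, SOMPT overshoots with limiting probability $\delta$, however strong the signal is. When it does, it selects on the order of $M^{1/3}$ false atoms, far more than $L$. By Fatou's lemma, $\liminf\E K/\kappa\ge\E\max\{\xi-s,0\}>0$. Thus the expected number of iterations is not $O(L)$.
\end{Remark}

Theorems~\ref{thm:srp} and \ref{thm:false} together give the trade-off between missed and false atoms.

\begin{Corollary}\label{cor:trade}
Let $d$, $N$ and $\tau$ be as in Theorem~\ref{thm:false}. Suppose that \eqref{A} holds, the rows are equal, $\liminf\theta>0$, and $m(1-\theta)\to w\in[-\infty,\infty]$. Then for every $x\ge0$,
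\begin{align*}
\Pr\big(\Omega\subseteq\widehat\Omega,\ K\le x\kappa\big)\to F_1(s+x)-F_{1,w}(s).
\end{align*}
\end{Corollary}
\begin{proof}
By Proposition~\ref{prop:somps}, SOMPS succeeds w.h.p. When it does, the event in question is the disjoint union of $\{\widehat\Omega=\Omega\}$ and $\{1\le K\le x\kappa\}$. Their probabilities tend to $F_1(s)-F_{1,w}(s)$ and $F_1(s+x)-F_1(s)$.
\end{proof}

For $\limsup\theta<1$, this limit is $F_1(s+x)-F_1(s)$, which vanishes as $x\downarrow0$. In this regime, tolerating $o(M^{1/3})$ false atoms does not help SOMPT to cover the support.

\section{Conclusion}\label{sec:con}
We have determined how far the Gaussian-noise guarantee for SOMPT can be improved as $M,d\to\infty$. Under \eqref{A}, the worst-case critical row energy is $\sigma^2\sqrt{(M-L)d}$, and no threshold or other spectral stopping rule achieves reliable recovery a constant factor below it. When $d$ is proportional to $M$, $\log N=o(M^{1/6})$ and the first $L$ selections are correct w.h.p., the number of false atoms at an edge threshold follows a truncated Tracy--Widom law on the scale $M^{1/3}$. This law is the same for all full-rank measurement matrices. The limit theorems do not cover fixed $d$ or non-Gaussian noise, and we do not know the largest $N$ for which Theorem~\ref{thm:false} holds.

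\end{document}
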